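# The photon threshold for posterior sampling with Gamma priors in linear Poisson inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed Poisson diffusion models solve the Poisson denoising problem by shifting the inputs of their denoiser. We study how far this tractability extends to other linear operators when the prior is a product of Gamma laws, whose denoiser is affine. Let $\Delta$ be the largest number of detected photons that a single pixel could have emitted, and let $\varepsilon_\Delta=\Delta^{3/2}(\sqrt e/2)^\Delta$. We prove two results, with absolute constants $c,C>0$. If all Gamma shapes are at least $1-c\varepsilon_\Delta$, every posterior satisfies a dimension-free Poincaré inequality and, for fixed $\Delta$, can be sampled in polynomial time. If the common shape is fixed and at most $1-C\varepsilon_\Delta$, then for worst-case operators and observations the Poincaré constant is exponential in the dimension, and sampling to a small constant error per pixel is NP-hard. For every shape in $(0,1)$, this locates the worst-case transition within an absolute constant number of photons.

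## 1 Introduction

Diffusion models are widely used as priors in Bayesian imaging. For photon-counting data, Pellerin et al. (2026) introduced mixed Poisson diffusion models (MPDMs), which represent a prior $\pi$ on $\mathbb R_+^d$ by the denoiser $K_t^\pi(z)=\mathbb E[X\mid Z_t=z]$, where $Z_t\sim\mathrm{Pois}(tX)$. If the observation is $Y\sim \mathrm{Pois}(aX)$, the posterior $\pi^y$ has denoiser $K^\pi_{t+a}(z+y)$, so conditioning costs nothing. For $Y\sim\mathrm{Pois}(AX)$ with a general matrix $A$, they propose approximate samplers.

Gamma priors are the natural test of whether such approximations can be avoided. Their denoiser is explicit, so any difficulty comes from the operator. They also arise inside the samplers. The likelihood step in the MPDM version of Decoupled Annealing Posterior Sampling (DAPS) targets a Gamma density multiplied by the Poisson likelihood. A Gamma analogue of $\Pi$GDM (Song et al., 2023) would need the mean of the same distribution.

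When all shapes are at least one, this posterior is log-concave. We show that for smaller shapes its worst-case complexity is governed by a local photon count $\Delta$. Our results, stated in Section 3, are the following.

- **Tractability beyond log-concavity.** For shapes at least $1-c\varepsilon_\Delta$, we prove dimension-free Poincaré inequalities, for arbitrary nonnegative matrices and rates (Theorem 1). They bound the relaxation time of the standard Gibbs sampler.
- **A lower bound.** Under an explicit polynomial inequality in the shape, we prove exponential lower bounds on these constants and NP-hardness of approximate inference, for worst-case data (Theorem 2). Shape $1/2$ is already hard at $\Delta=9$.
- **The two regimes match.** The inequality holds for shapes at most $1-C\varepsilon_\Delta$ (Proposition 1). Hence only a bounded number of values of $\Delta$ remain undecided for any shape (Corollary 2).

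**Notation.** For $\alpha,\beta\in(0,\infty)^d$, $\boldsymbol\Gamma(\alpha,\beta)$ is the product of Gamma laws with shapes $\alpha_i$ and rates $\beta_i$. We write $(a)_k=a(a+1)\cdots(a+k-1)$, and $\mathscr W_{1,1}$ for the 1-Wasserstein distance with $\ell^1$ cost. We set
$$h_*=\log 2-\tfrac12\approx0.193,\qquad \varepsilon_\Delta=\Delta^{3/2}e^{-h_*\Delta}.$$

## 2 Gamma priors in Poisson inverse problems

### 2.1 The posterior and its photon allocations

**The model.** Let $X\sim\pi=\boldsymbol\Gamma(\alpha,\beta)$ and $Y\sim\mathrm{Pois}(AX)$ with $A\in\mathbb R_+^{d_y\times d}$. Fix an observation $y$ of positive probability.

**Definition 1.** The *photon degree* of $(A,y)$ is $\max_i\sum_{j:A_{ji}>0}y_j$.

For a blur, this is the largest count recorded in the support of one point-spread function.

Let $E$ be the set of detected photons, with $y_j$ elements for detector $j$. Write $A_{e\cdot}$ for the row that recorded $e\in E$, and put $\gamma_i=\beta_i+\sum_jA_{ji}$. Then
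$$\pi^y(\mathrm dx)\propto\prod_ix_i^{\alpha_i-1}e^{-\gamma_ix_i}\prod_{e\in E}(Ax)_e\,\mathrm dx.\tag{1}$$

**Allocations.** Given $X=x$, assign each photon independently to a pixel $\sigma(e)$, with probabilities $p_{ei}=A_{ei}x_i/(Ax)_e$. Let $k_i$ be the number of photons assigned to $i$. Expanding (1) shows that
$$X\mid\sigma\sim\boldsymbol\Gamma(\alpha+k,\gamma),\qquad \mathbb P(\sigma)\propto\prod_e\frac{A_{e\sigma(e)}}{\gamma_{\sigma(e)}}\prod_i(\alpha_i)_{k_i}.\tag{2}$$
The *Gibbs sampler* is the chain $\sigma\to X\to\sigma'$. It is reversible and has nonnegative spectrum. Its relaxation time $t_{\rm rel}$ is the inverse of its spectral gap.

**The conditional denoiser.** The prior denoiser is $[K^\pi_t(z)]_i=(\alpha_i+z_i)/(\beta_i+t)$. The conditional denoiser $K_t^{\pi^y}(z)$ is the mean of (1) with $(\alpha,\beta)$ replaced by $(\alpha+z,\beta+t\mathbf 1)$.

### 2.2 Related work and comparison with the Gaussian case

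**Gaussian likelihoods.** A Gaussian prior and a linear Gaussian observation give an explicit posterior for every operator. Hardness results for Gaussian likelihoods instead use cryptographic priors (Gupta et al., 2024) or discrete priors (Bruna and Han, 2024; Moitra et al., 2026).

**Related works.** When the $\gamma_i$ are equal, $X/\|X\|_1$ follows the posterior of the topic proportions in latent Dirichlet allocation. The closest lower bound is therefore that of Sontag and Roy (2011). They proved NP-hardness of sampling for Dirichlet parameters that vanish with the instance size, and left the general case open. For the Poisson linear model, Goncharov et al. (2021) study the slow mixing of the Gibbs sampler at large exposure. Wang et al. (2026) give sampling guarantees for well-specified data under regularity assumptions. We know of no earlier threshold in the photon degree.

**Origin of the methods.** Our reduction follows the random bipartite gadget scheme of Dyer et al. (2002), Sly (2010) and Sly and Sun (2014). For $\Delta=3$, two-point Gauss quadrature turns our hard instances into a two-spin system, so that case is essentially covered by Sly and Sun. For general $\Delta$, we analyze the gadget using the Bethe lower bound of Ruozzi (2012).

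The upper bound uses the Bochner formula with one-dimensional estimates, as in Helffer's criterion for spin systems (see Ledoux, 2001), and the $L^2$ duality method (see Barthe and Cordero-Erausquelin, 2013). The new ingredients are a rule for sharing a photon's curvature among pixels (Lemma 1) and a Hardy inequality adapted to that rule (Lemma 2).

## 3 The photon threshold

Proofs for the tractable regime are in Appendix A, and the remaining proofs are in Appendix B.

**The tractable regime.** The following constants depend on neither the dimension nor the entries of $A$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\Delta\ge1$ be an integer. Suppose that the photon degree is at most $\Delta$ and that $\min_i\alpha_i\ge1-c\varepsilon_\Delta$. Then every bounded $f\in C^1((0,\infty)^d)$ satisfies*
$$\mathrm{Var}_{\pi^y}f\le\frac1{c\varepsilon_\Delta}\,\mathbb E_{\pi^y}\sum_ix_i^2(\partial_if)^2,\tag{3}$$
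$$\mathrm{Var}_{\pi^y}f\le\Big(1+\frac{\Delta}{c\varepsilon_\Delta}\Big)\mathbb E_{\pi^y}\sum_i\frac{x_i}{\gamma_i}(\partial_if)^2.\tag{4}$$
*Moreover, $t_{\rm rel}\le1+\Delta/(c\varepsilon_\Delta)$.*

Up to the factors $\gamma_i$, the energy in (4) is the Dirichlet form of the Riemannian Langevin diffusion used by Pellerin et al.

**Corollary 1.** *Under these assumptions, for $\delta\in(0,1)$, running $\lceil t_{\rm rel}(\Delta d\log(2\Delta d)+\log\frac1\delta)\rceil$ Gibbs sweeps from an explicit allocation gives a sample within total variation $\delta$ of $\pi^y$. For fixed $\Delta$, the denoiser $K_t^{\pi^y}(z)$ can be estimated to relative error $\delta$, with probability $2/3$, using $\mathrm{poly}(d,d_y,1/\delta)$ arithmetic operations and scalar random draws.*

**The hard regime.** Now let $\alpha\in(0,1)$ be a scalar. A *graph instance* consists of the prior $\boldsymbol\Gamma(\alpha\mathbf 1,\mathbf 1)$, the edge–vertex incidence matrix $A$ of a loopless $\Delta$-regular multigraph on $d$ vertices, and an observation $y\in\{0,1\}^{d_y}$. Each detector sees two pixels, and the photon degree is at most $\Delta$. With $G\sim\boldsymbol\Gamma(\alpha,1)$, define the polynomial
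$$T_\Delta(\alpha)=\mathbb E\big[(m_0-G)(m_0+G)^{\Delta-1}\big],\qquad m_0=\alpha+\Delta/2-1.$$

**Theorem 2.** *Fix $\Delta\ge3$ and $\alpha\in(0,1)$ with $T_\Delta(\alpha)>0$. There is $\delta=\delta(\alpha,\Delta)>0$ such that the following hold.*

*(a) For every large even $d$, there is a graph instance on which $t_{\rm rel}$ and the optimal constants in (3) and (4) are at least $e^{\delta d}$.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm performs any one of these tasks on all graph instances:*

1. *output $\hat X$ with $\mathscr W_{1,1}(\mathrm{Law}(\hat X),\pi^y)\le\delta d$;*
2. *estimate $\log\mathbb P(Y=y)$ within $\delta d$, with probability $2/3$;*
3. *estimate all coordinates of the posterior mean $K_0^{\pi^y}(0)$ within a factor $e^\delta$, with probability $2/3$.*

**Example 1.** We have $T_3(\alpha)=\frac18-\frac32\alpha-2\alpha^2$, so three photons suffice when $\alpha<(\sqrt{13}-3)/8\approx0.076$. Direct evaluation also gives $T_4(1/10)>0$ and $T_9(1/2)>0$.

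**Matching the two regimes.**

**Proposition 1.** *There is an absolute constant $C$ such that, for every integer $\Delta\ge1$, the condition $0<\alpha\le1-C\varepsilon_\Delta$ implies $\Delta\geq 3$ and $T_\Delta(\alpha)>0$.*

**Corollary 2.** *For a common shape $\alpha\in(0,1)$, put*
$$L=\log\frac1{1-\alpha},\qquad\Delta_\star(\alpha)=\frac{L+\frac32\log(1+L)}{\log2-\frac12}.$$
*There is an absolute constant $C'$ such that Theorem 1 applies whenever $1\le\Delta\le\Delta_\star(\alpha)-C'$, and Theorem 2 applies whenever $\Delta\ge\Delta_\star(\alpha)+C'$.*

**Remark 1.** Here is an informal explanation of the scale. On a regular bipartite graph, brightening one side and dimming the other leaves the likelihood unchanged. The factor $x^{\alpha-1}$ favors this imbalance, with strength $1-\alpha$. The only opposing force is the constraint $x\ge0$. In the balanced state, a pixel has density roughly proportional to $(1+2x/\Delta)^\Delta e^{-x}$, whose value at zero is $(\sqrt e/2)^\Delta$ times its maximum.

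**Consequences for MPDMs.** The hard priors have an affine denoiser, so access to an exact MPDM does not circumvent Theorem 2. Unless $\mathrm{NP}=\mathrm{RP}$, the shift identity has no efficiently computable extension to all operators with two entries per row. The untempered DAPS likelihood step is an instance of (1) whose shapes are proportional to the current image estimate. It is tractable under the assumptions of Theorem 1, and NP-hard in the worst case for sufficiently dark estimates.

## 4 Conclusion

For Gamma priors, worst-case Poisson posterior sampling changes from dimension-free relaxation to NP-hardness within a window of boundedly many photons. We have not optimized the absolute constants, and the proofs make this window wide. We do not know whether the sign of $T_\Delta(\alpha)$ gives the exact boundary. Our lower bounds concern worst-case operators and observations, and make no claim about observations drawn from the model.

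## A The tractable regime: proofs

Put $h(p)=-\log(1-p)-p$ and $h_\Delta=\min(h,\Delta)$, with $h_\Delta(1)=\Delta$. Note that $h(1/2)=h_*$.

### A.1 Sharing the curvature of a photon

**Lemma 1.** *Let $0<\eta\le1/(4\Delta^3)$. For every probability vector $p$ and every real vector $\xi$,*
$$\Big(\sum_ip_i\xi_i\Big)^2\ge\eta\sum_{i:p_i>0}\big(h_\Delta(p_i)-h_*-1/\Delta\big)\xi_i^2.$$

*Proof.* Discard indices with $p_i=0$, and write $c_i=h_\Delta(p_i)-h_*-1/\Delta$. We may assume $c_1>0$. Then $p_1>1/2$. With $q=1-p_1$, all other indices satisfy $-c_i\ge h_*-h(q)>0$.

If $q>0$, the monotonicity of $h'(t)=t/(1-t)$ gives
$$q^2\big(h(p_1)-h_*\big)\le(p_1-\tfrac12)p_1q\le p_1^2\big(h_*-h(q)\big).$$
Therefore, also when $q=0$,
$$\sum_{i>1}\frac{p_i^2}{|c_i|}\le\frac{q^2}{h_*-h(q)}\le\frac{p_1^2}{c_1+1/\Delta}\le\frac{p_1^2}{c_1}-\eta.$$
The last step uses $c_1+1/\Delta\le\Delta$. Cauchy–Schwarz, applied to $p_1\xi_1=\sum_ip_i\xi_i-\sum_{i>1}p_i\xi_i$, now yields
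$$p_1^2\xi_1^2\le\Big[\frac1\eta\Big(\sum_ip_i\xi_i\Big)^2+\sum_{i>1}|c_i|\xi_i^2\Big]\frac{p_1^2}{c_1}.\qquad\square$$

### A.2 A Hardy inequality for one pixel

Call $v$ *admissible* if it is Lipschitz with compact support in $(0,\infty)$. Muckenhoupt (1972) showed that, for a measure $\mu$, a positive weight $\psi$ and admissible $v$,
$$\int v^2\,\mathrm d\mu\le4\sup_{x>0}\big\{R(x)\,\mu([x,\infty))\big\}\int v'^2\psi,\qquad R(x)=\int_0^x\frac{\mathrm dt}{\psi(t)}.\tag{5}$$

**Lemma 2.** *There are absolute constants $c_0>0$ and $\Delta_0$ such that the following holds for $\Delta\ge\Delta_0$ and $\eta=c_0\varepsilon_\Delta$. Given at most $\Delta$ numbers $m_e>0$, put*
$$\psi(x)=e^{-x}\prod_e(1+x/m_e),\qquad p_e(x)=\frac x{x+m_e},\qquad S_\Delta=\sum_eh_\Delta(p_e).$$
*Then every admissible $v$ satisfies*
$$\int\Big[\tfrac12v'^2+\eta\,(S_\Delta-\Delta h_*-4)\frac{v^2}{x^2}\Big]\psi\ge0.$$

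*Proof.* Throughout, $\Delta$ is sufficiently large. Set
$$B=\Delta h_*+4,\quad W=\sum_e\log(1+x/m_e),\quad\varphi=\log\psi=W-x,\quad s=xW'=\sum_ep_e.$$
Both $s$ and $S:=\sum_eh(p_e)=W-s$ are nondecreasing. The function $\varphi$ is concave and $\varphi(0)=0$. Let $x_*\ge0$ maximize it.

*Case 1: $\varphi(x_*)\le B-3\log\Delta$.* The weight $\bar\psi(x)=\psi(\max(x,x_*))$ is nonincreasing, so (5) gives $\int v^2\bar\psi/x^2\le4\int v'^2\bar\psi$. Also $\psi\le\bar\psi\le e^B\Delta^{-3}\psi$. The claim follows because $S_\Delta\ge0$ and $4\eta Be^B\Delta^{-3}\le1/2$.

*Case 2: $\varphi(x_*)>B-3\log\Delta$.* Now $W'(x_*)=1$, so $x_*=s(x_*)\le\Delta$ and $S(x_*)=\varphi(x_*)$. Put $x_1=x_*+\Delta/20$. By Cauchy–Schwarz, $(1/W')'=-W''/W'^2\ge1/\Delta$. Integrating from $x_*$ gives
$$|\varphi'(x)|\ge\frac{|x-x_*|}{2\Delta}\quad(x\le x_1),\qquad x-s(x)\ge\frac x{21}\ge\frac\Delta{420}\quad(x\ge x_1).\tag{6}$$

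*Step 1: integration by parts.* Let $b$ equal $-1$ on $[0,x_*]$, equal $1$ on $[x_1,\infty)$, and be linear in between. Then $xb'\le42$. Expanding $\int(v'-4\eta bv/x)^2\psi\ge0$ and integrating by parts, we get
$$\tfrac14\int v'^2\psi\ge\eta\int\big[b(x-s)+b-xb'-4\eta b^2\big]\frac{v^2}{x^2}\psi\ge\eta\int\big[b(x-s)-44\big]\frac{v^2}{x^2}\psi.$$
Here $b(x-s)$ denotes a product. Let $B'=B+44$ and $D=B'-S_\Delta-b(x-s)$. It remains to prove
$$\eta\int D_+\frac{v^2}{x^2}\psi\le\tfrac14\int v'^2\psi.\tag{7}$$

*Step 2: bounding $D$.* For $x\ge x_1$, we have $S_\Delta\ge\min(\Delta,S(x_*))\ge B-3\log\Delta$. Hence $D\le0$ there, by (6).

For $x\le x_1$, we have $b(x-s)\ge s-x\ge-\Delta/20$. If $S_\Delta\ne S$, then $S_\Delta\ge\Delta$ and $D\le0$. Otherwise $D\le B'-S-s+x=B'-\varphi$. Thus
$$D_+\le(B'-\varphi)_+\mathbf 1_{[0,x_1]}.$$
By (5), inequality (7) holds for small $c_0$ provided that
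$$\sup_{x\le x_1}R(x)\int_x^{x_1}(B'-\varphi)_+e^{\varphi}\,\frac{\mathrm dt}{t^2}=O(\Delta^{-3/2}e^B).\tag{8}$$

*Step 3: proof of (8).* Since $\varphi'\ge-1$, we have $\varphi\ge0$ on $[0,x_1]$, and so $R(x)\le x$ there. The points with $\varphi(t)<\Delta/10$ therefore contribute at most $B'e^{\Delta/10}$ to (8), which is negligible.

Suppose instead that $\varphi(t)\ge\Delta/10$. Put $\theta=\exp(-\Delta/(20s(t)))\le20s(t)/\Delta$. On $[\theta t,t]$ we have $W\ge W(t)-s(t)\log(1/\theta)$, so $\varphi\ge\Delta/20$. Concavity of $\varphi$ on $[0,\theta t]$ then gives
$$R(t)\le\frac{20\theta t}\Delta+te^{-\Delta/20}\le\frac{401\,t\,s(t)}{\Delta^2}=\frac{401\,t^2(1+\varphi'(t))}{\Delta^2}.$$
We used $s(t)\ge1-\prod_e(1-p_e)=1-e^{-W(t)}\ge1/2$. As $R$ is increasing, these points contribute at most
$$\frac{401}{\Delta^2}\int_0^{x_1}(B'-\varphi)_+e^\varphi\,\big(1+(\varphi')_+\big)\,\mathrm dt.$$
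The part of the integral containing $(\varphi')_+$ is at most $\int_{-\infty}^{B'}(B'-z)e^z\mathrm dz=e^{B'}$. By (6), each set $\{t\le x_1:j\le B'-\varphi(t)\le j+1\}$ has length at most $4\sqrt\Delta$. The other part is therefore at most $4\sqrt\Delta\sum_{j\ge0}(j+1)e^{B'-j}$. This proves (8). $\square$

### A.3 Proof of Theorem 1

Rescale the coordinates so that $\gamma_i=1$. First let $\Delta\ge\Delta_0$ and $\eta=c_0\varepsilon_\Delta$. We enlarge $\Delta_0$ so that $\Delta\geq4$ and $\eta\le1/(4\Delta^3)$.

**Bochner's formula.** Condition $\pi^y$ on a box $Q=[1/M,M]^d$. Its density $e^{-U}$ is smooth and positive on $Q$. Let $\mathcal Lg=\mathrm{div}\nabla g-\nabla U\cdot\nabla g$.

Let $g$ be a finite sum of the Neumann cosine eigenfunctions of $Q$. Put $u_i=\partial_ig$ and $\xi_i=u_i/x_i$. On a face where $x_j$ is constant, $u_j=0$ and $\partial_ju_i=0$ for $i\ne j$. Two integrations by parts therefore produce no boundary terms, and give
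$$\mathbb E(\mathcal Lg)^2=\mathbb E\Big[\sum_{i,j}(\partial_ju_i)^2+\sum_i(\alpha_i-1)\xi_i^2+\sum_e\Big(\sum_ip_{ei}\xi_i\Big)^2\Big].\tag{9}$$
By Lemma 1, this is at least
$$\sum_i\mathbb E\Big[(\partial_iu_i)^2+\Big(\alpha_i-1+\eta\Big(\sum_{e:A_{ei}>0}h_\Delta(p_{ei})-\Delta h_*-1\Big)\Big)\xi_i^2\Big].\tag{10}$$

**Each summand is at least $\eta\,\mathbb E\xi_i^2$.** Put $a=\alpha_i-1\ge-\eta$. If $a\ge\eta\Delta$, or if some photon can only come from pixel $i$, the coefficient of $\xi_i^2$ is already at least $\eta$.

Otherwise, fix the other coordinates. The conditional density of $x=x_i$ is proportional to $x^a\psi(x)$, with $\psi$ as in Lemma 2 and $m_e=\sum_{j\ne i}A_{ej}x_j/A_{ei}$. The function $v=x^{a/2}u_i$, extended by zero, is admissible. Since $a^2/4\le\eta$,
$$x^a(\partial_iu_i)^2=\Big(v'-\frac{av}{2x}\Big)^2\ge\tfrac12v'^2-\eta\frac{v^2}{x^2}.$$
The unnormalized conditional integral in (10) is thus at least
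$$\int\Big[\tfrac12v'^2+\eta(S_\Delta-\Delta h_*-3)\frac{v^2}{x^2}\Big]\psi\ \ge\ \eta\int\frac{v^2}{x^2}\psi,$$
by Lemma 2. We conclude that
$$\mathbb E(\mathcal Lg)^2\ge\eta\,\mathbb E\sum_iu_i^2/x_i^2.\tag{11}$$
For $\Delta<\Delta_0$, apply this with $\Delta_0$ in place of $\Delta$. After decreasing $c$, (11) holds for every $\Delta$ with $\eta=c\varepsilon_\Delta\le1/2$.

**A second estimate.** Expanding $\mathbb E(\partial_iu_i-u_i/x_i)^2\ge0$ and integrating by parts gives
$$\mathbb E(\partial_iu_i)^2\ge\mathbb E\Big[\Big(x_i-\sum_ep_{ei}-\alpha_i+1\Big)\xi_i^2\Big].$$
By (9), $\mathbb E(\mathcal Lg)^2\ge\mathbb E\sum_i(x_i-\Delta)\xi_i^2$. Combining this with (11),
$$(1+\Delta/\eta)\,\mathbb E(\mathcal Lg)^2\ge\mathbb E\sum_iu_i^2/x_i.\tag{12}$$

**Duality.** Center $f$ on $Q$. By Lax–Milgram, $-\mathcal Lg=f$ has a weak Neumann solution $g\in H^1(Q)$. This $g$ also solves the Neumann problem $-\mathrm{div}\nabla g=f-\nabla U\cdot\nabla g\in L^2$. Its cosine series therefore converges in $H^2(Q)$, and (11) and (12) hold for $g$. Hence
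$$\mathbb Ef^2=\mathbb E[\nabla f\cdot\nabla g]\le\Big(\mathbb E\sum_ix_i^2(\partial_if)^2\Big)^{1/2}\big(\eta^{-1}\mathbb Ef^2\big)^{1/2}.$$
Letting $M\to\infty$ proves (3). Using (12) instead proves (4).

**The Gibbs sampler.** For a function $\phi(\sigma)$, put $f(x)=\mathbb E[\phi\mid X=x]$. Then $x_i\partial_if=\mathrm{Cov}(\phi,k_i\mid x)$, and
$$\mathrm{Cov}(k\mid x)\preceq\mathrm{diag}\Big(\sum_ep_{ei}\Big)\preceq\Delta\,\mathrm I.$$
Thus $\sum_ix_i^2(\partial_if)^2\le\Delta\,\mathrm{Var}(\phi\mid x)$. By (3),
$$\mathrm{Var}\,\phi=\mathrm{Var}f+\mathbb E\,\mathrm{Var}(\phi\mid X)\le(1+\Delta/\eta)\,\mathbb E\,\mathrm{Var}(\phi\mid X).$$
The last expectation is the Dirichlet form of the chain. $\square$

### A.4 Proof of Corollary 1

Let $\sigma_0(e)$ maximize $A_{ei}\alpha_i/\gamma_i$ over $i$. Since $\alpha_i\ge1/2$, we have $\alpha_i^k\le(\alpha_i)_k\le(2\Delta\alpha_i)^k$ for $k\le\Delta$. By (2), $\mathbb P(\sigma_0)\ge(2\Delta d)^{-|E|}$, and $|E|\le\Delta d$. After $n$ sweeps, the total variation error is at most $\mathbb P(\sigma_0)^{-1/2}e^{-n/t_{\rm rel}}$. Drawing $X$ given $\sigma$ does not increase it.

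The assumptions also hold for the parameters $(\alpha+z,\beta+t\mathbf 1)$. For these parameters, $[K_t^{\pi^y}(z)]_i=(\alpha_i+z_i+\mathbb Ek_i)/(\gamma_i+t)$. As $0\le k_i\le\Delta$ and $\alpha_i\ge1/2$, averaging polynomially many independent runs gives the required accuracy. $\square$

## B The hard regime: proofs

In Sections B.1–B.4, constants may depend on $\alpha$ and $\Delta$. On a graph instance with $y=\mathbf 1$, an allocation assigns each edge to one endpoint and has *weight* $\prod_v(\alpha)_{k_v}$. If $Z$ is the total weight, then
$$\mathbb P(Y=\mathbf 1)=(1+\Delta)^{-\alpha d-|E|}Z.\tag{13}$$

### B.1 Phases

For $m>0$, let $\nu_m$ be the law on $\{0,1\}^\Delta$ with weights $(\alpha)_{|\omega|}m^{\Delta-|\omega|}$. Its normalizer is $I(m)=\mathbb E(G+m)^\Delta$, and it is a mixture of i.i.d. Bernoulli laws. Each coordinate has mean $F(m)/(F(m)+m)$, where
$$F(m)=\frac{\mathbb E[G(G+m)^{\Delta-1}]}{\mathbb E(G+m)^{\Delta-1}}\in[\alpha,\alpha+\Delta-1].$$
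This mean decreases strictly from $1$ to $0$. Let $m(q)$ be its inverse. With $\mathrm{Ent}$ denoting binary entropy, define
$$\Lambda(q)=\inf_{m>0}\{\log I(m)-\Delta(1-q)\log m\},\qquad\Phi(q)=\Lambda(q)+\Lambda(1-q)-\Delta\,\mathrm{Ent}(q).$$
Both functions are continuous on $[0,1]$. For $0<q<1$, the infimum is attained at $m(q)$, and
$$\Lambda'(q)=\Delta\log m(q),\qquad\Lambda''(q)=-\Delta^2/\mathrm{Var}_{\nu_{m(q)}}|\omega|.$$
Let $\Phi_*=\max\Phi$, and let $\mathcal M$ be the set of maximizers, which is symmetric about $1/2$. Write $a_q=m(1-q)$ and $b_q=m(q)$. Thus $a_q$ is strictly increasing and $b_q=a_{1-q}$.

**Lemma 3.** *Suppose $T_\Delta(\alpha)>0$. Then $\mathcal M$ is a finite subset of $(0,1)\setminus\{1/2\}$. For $q\in\mathcal M$, with $a=a_q$ and $b=b_q$,*
$$q=\frac a{a+b},\qquad F(b)=a,\qquad F(a)=b,\qquad e^{\Phi_*}=\frac{I(a)I(b)}{(a+b)^\Delta}.\tag{14}$$
*Moreover, the correlations $\theta_a,\theta_b\ge0$ between two coordinates under $\nu_a,\nu_b$ satisfy $\theta_a\theta_b\le(\Delta-1)^{-2}$.*

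*Proof.* We have
$$\Phi'(q)=\Delta\log\frac{q\,m(q)}{(1-q)\,m(1-q)}=\Delta\log\frac{F(m(q))}{m(1-q)}.$$
This tends to $+\infty$ as $q\to0$, so by symmetry the maximizers are interior. The equations $\Phi'(q)=\Phi'(1-q)=0$ give (14). The rational function $F\circ F$ is bounded on $(0,\infty)$, so it has finitely many fixed points there. Hence $\mathcal M$ is finite.

The variance of $|\omega|$ under $\nu_a$ is $\Delta q(1-q)(1+(\Delta-1)\theta_a)$, and similarly under $\nu_b$. So $\Phi''(q)\le0$ reads
$$\frac1{1+(\Delta-1)\theta_a}+\frac1{1+(\Delta-1)\theta_b}\ge1,$$
which is the correlation bound.

Finally, let $m_*=m(1/2)$ and let $k=|\omega|$ under $\nu_{m_*}$. Comparing consecutive weights gives $m_*\mathbb Ek=\mathbb E[(\Delta-k)(\alpha+k)]$. Since $\mathbb Ek=\Delta/2$,
$$\mathrm{Var}\,k=\tfrac\Delta2(1+m_0-m_*).$$
The condition $T_\Delta(\alpha)>0$ says $F(m_0)<m_0$, that is, $m_*<m_0$. Thus $\Phi''(1/2)=4\Delta-2\Delta^2/\mathrm{Var}\,k>0$, and $1/2\notin\mathcal M$. $\square$

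Let $q_0$ be the smallest element of $\mathcal M$ above $1/2$.

### B.2 The gadget

We use the following case of Ruozzi (2012, Corollary 4.2). Put binary variables on the edges of a loopless multigraph. Let $f_v$ be positive log-supermodular functions of the variables at $v$, and let $f_e$ be positive functions of one variable. Let $\mu_v,\mu_e$ be probability laws such that $\mu_e$ is the marginal of $\mu_v$ at both endpoints of $e$. Then
$$\log\sum_\sigma\prod_vf_v\prod_ef_e\ \ge\ \sum_v\mathbb E_{\mu_v}\log\frac{f_v}{\mu_v}+\sum_e\mathbb E_{\mu_e}\log(f_e\mu_e).\tag{15}$$
On a bipartite graph, encode each edge by whether it is assigned to the left. Since $k\mapsto(\alpha)_k$ is log-convex, our vertex factors are log-supermodular.

A *gadget* has $n$ left and $n$ right vertices, each with $\Delta$ half-edges. Let $r=\lfloor n^{1/4}\rfloor$. On each side, $3r$ distinct vertices reserve one half-edge as a *port*. The remaining $N=n\Delta-3r$ half-edges on each side are matched across uniformly at random.

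A configuration $\tau\in\{0,1\}^{6r}$ specifies which ports give a photon to their vertex. Let $Z(\tau)$ be the total weight given $\tau$. Let $Z(K,\tau)$ be the part in which $K$ internal edges are assigned to the left. If $\tau$ has $i$ ones on the left and $j$ on the right, put
$$w_q(\tau)=\frac{a_q^i\,b_q^j}{(a_q+b_q)^{3r}}.$$

**Lemma 4.** *For every $\kappa>0$ and all large $n$, there is an event of probability at least $1/2$ on which $Z(\tau)\ge e^{n\Phi_*-\kappa r}w_q(\tau)$ for all $\tau$ and all $q\in\mathcal M$.*

*Proof.* Fix a large integer $\rho$. Call the gadget *good* if the balls of radius $2\rho+1$ around its port vertices are disjoint trees. Exploring these balls reveals $O_\rho(r)$ edges, so the gadget is good with probability $1-O_\rho(r^2/n)$.

Fix $q\in\mathcal M$. Let $\nu_v=\nu_{b_q}$ on the left and $\nu_v=\nu_{a_q}$ on the right. These laws have consistent edge marginals $\nu_e$, which assign an edge to the left with probability $q$. Let $\nu(\tau)$ be the product of their port marginals. By (14),
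$$Z(\tau)=\frac{e^{n\Phi_*}w_q(\tau)}{\nu(\tau)}\,\tilde Z,\qquad\tilde Z=\sum_\sigma\frac{\prod_v\nu_v}{\prod_e\nu_e},\tag{16}$$
where $e$ ranges over internal edges. For consistent laws $\mu$ that fix the ports to $\tau$, (15) gives
$$\log\tilde Z\ge-\sum_v\mathrm{KL}(\mu_v\|\nu_v)+\sum_e\mathrm{KL}(\mu_e\|\nu_e).$$

We define $\mu$ outward from each port vertex. The port serves as the parent edge of that vertex and has the deterministic law prescribed by $\tau$.

- At a vertex of depth less than $2\rho$ with parent edge $e$, take $\mu_v(\omega)=\mu_e(\omega_e)\nu_v(\omega\mid\omega_e)$. This determines the laws of its child edges, and $\mathrm{KL}(\mu_v\|\nu_v)=\mathrm{KL}(\mu_e\|\nu_e)$. Each level multiplies the deviation of the edge marginal by $\theta_a$ or $\theta_b$, alternately.
- At depth $2\rho$, the parent marginal deviates by at most $(\Delta-1)^{-2\rho}$, by Lemma 3. Obtain $\mu_v$ from $\nu_v$ by moving the required mass between the zero vector and the indicator of the parent half-edge. This is possible for large $\rho$ and preserves all other marginals. It gives $\mathrm{KL}(\mu_v\|\nu_v)\le\chi^2(\mu_v\|\nu_v)=O((\Delta-1)^{-4\rho})$.
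- Elsewhere, take $\mu=\nu$.

Each vertex term at depths $1,\dots,2\rho-1$ cancels against its parent edge. The roots contribute $\log\nu(\tau)$. There are $6r(\Delta-1)^{2\rho}$ vertices at depth $2\rho$. Hence
$$\log\tilde Z\ge\log\nu(\tau)-O\big(r(\Delta-1)^{-2\rho}\big).$$
Since $\Delta\ge3$, a large $\rho$ proves the claim. $\square$

For small $\zeta>0$, give an allocation the *label* $q\in\mathcal M$ if $|K/N-q|\le\zeta$, and the label $\bot$ if no such $q$ exists. We always take $\zeta<q_0-1/2$, and small enough that the label is unique. Let $Z^\lambda(\tau)$ be the weight of label $\lambda$.

**Lemma 5.** *For every $\kappa>0$ there are $\zeta,c_1>0$ such that, for all large $n$, all $\tau$ and all $q\in\mathcal M$,*
$$\mathbb EZ^q(\tau)\le e^{n\Phi_*+\kappa r}w_q(\tau),\qquad\mathbb EZ^\bot(\tau)\le e^{n\Phi_*-c_1n}w_{q_0}(\tau).$$

*Proof.* Consider configurations of the non-port half-edges with $K$ ones on the left and $N-K$ ones on the right. Each is compatible with the random matching with probability
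$$\binom NK^{-1}\le(N+1)e^{-N\,\mathrm{Ent}(p)},\qquad p=K/N.$$
The total left weights $c_K$ satisfy
$$\sum_Kc_Km^{N-K}=I(m)^nF(m)^i(F(m)+m)^{-3r},$$
and likewise on the right. For $0<p<1$, bound the two coefficients by evaluating at $m=m(p)$ and $m'=m(1-p)$. This yields
$$\mathbb EZ(K,\tau)\le(N+1)e^{n\Phi(p)}F(m)^iF(m')^j\left[\frac{m^{1-p}m'^{\,p}e^{\mathrm{Ent}(p)}}{(F(m)+m)(F(m')+m')}\right]^{3r}.\tag{17}$$
At $p=q\in\mathcal M$, the factors after $e^{n\Phi(p)}$ equal $w_q(\tau)$, by (14). By continuity, they are at most $e^{\kappa r/2}w_q(\tau)$ for $|p-q|\le\zeta$, if $\zeta$ is small. Summing over $K$ proves the first bound, because $\log N=o(r)$.

For every $p$, the numerator in the bracket is at most $m+m'$ by the weighted AM–GM inequality. The denominator is at least $\alpha(m+m')$. Thus $\mathbb EZ(K,\tau)\le(N+1)e^{n\Phi(p)+O(r)}$. This also holds for $K\in\{0,N\}$, where there is one allocation and $\Phi(0)=\Phi(1)=\log(\alpha)_\Delta$. On the label $\bot$, $\Phi$ is bounded away from $\Phi_*$, while $w_{q_0}(\tau)=e^{O(r)}$. The second bound follows. $\square$

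### B.3 Proof of Theorem 2(b)

For a cubic graph $H$ with vertex set $V$, let $\mathrm{OPT}$ be the smallest number of edges left uncut by a bipartition. Max-Cut is APX-hard on cubic graphs (Alimonti and Kann, 2000). So there is $g>0$ such that estimating $\mathrm{OPT}$ within $g|V|$ is NP-hard. We show that each of the three tasks gives such an estimate in randomized polynomial time. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

**The instance.** Replace each vertex of $H$ by an independent gadget, conditioned to be good. For each edge of $H$, join $r$ left ports of one gadget to $r$ left ports of the other, and do the same on the right. With $y=\mathbf 1$, this is a graph instance with $d=2n|V|$. The size $n$ is a constant independent of $H$.

**Interaction between gadgets.** Summing over the allocations of the joining edges gives, for $q_u\in\mathcal M$,
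$$\sum_\tau\prod_{u\in V}w_{q_u}(\tau_u)=\prod_{uv\in H}e^{-rJ(q_u,q_v)}.$$
Here, writing $(a,b)=(a_q,b_q)$ and $(a',b')=(a_{q'},b_{q'})$,
$$J(q,q')=\log\frac{(a+b)(a'+b')}{(a+a')(b+b')}=\int_{b'}^{a}\!\int_b^{a'}\frac{\mathrm dt\,\mathrm ds}{(s+t)^2}.$$
Both $a-b'$ and $a'-b$ have the sign of $q+q'-1$. Hence $J\ge0$ and $J(q,1-q)=0$. If $q,q'\in\mathcal M$ lie on the same side of $1/2$, both intervals of integration contain $[b_{q_0},a_{q_0}]$. In that case
$$J(q,q')\ge J_0:=J(q_0,q_0)=J(1-q_0,1-q_0)>0.$$

**Concentration on nearly optimal cuts.** Set $\kappa=gJ_0/100$. Use $q_0$ and $1-q_0$ on the two sides of an optimal cut. Lemma 4 gives
$$Z\ge\exp\big(|V|(n\Phi_*-\kappa r)-rJ_0\,\mathrm{OPT}\big).\tag{18}$$

The labels of an allocation define a cut of $H$ by comparison with $1/2$, where $\bot$ is treated as $q_0$. Define the *cost* of the allocation as the number of uncut edges plus the number of labels $\bot$. The cost is at least $\mathrm{OPT}$.

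Conditioning a gadget to be good at most doubles the expectations in Lemma 5. Take $n$ so large that $c_1n\ge rJ_0$ and $2(|\mathcal M|+1)\le e^{\kappa r}$. By independence and a sum over labelings, the allocations of cost at least $t$ have expected total weight at most
$$\exp\big(|V|(n\Phi_*+2\kappa r)-rJ_0t\big).$$
Markov's inequality and (18) show that, with probability $1-o(1)$ as $|V|\to\infty$, the instance satisfies
$$\big|\log Z-|V|n\Phi_*+rJ_0\,\mathrm{OPT}\big|\le3\kappa r|V|,\tag{19}$$
$$\mathbb P\big(\text{cost}\ge\mathrm{OPT}+g|V|/20\ \big|\ Y=\mathbf 1\big)\le e^{-\kappa r|V|}.\tag{20}$$

**Task 2.** By (13) and (19), an estimate of $\log\mathbb P(Y=\mathbf 1)$ within $\delta d$ determines $\mathrm{OPT}$ within $(0.03g+2\delta n/(rJ_0))|V|$. This is below $g|V|/2$ for small $\delta$. The margin allows rational approximations of the fixed real constants.

**Task 3.** If $y_j=0$, then
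$$\mathbb P(Y=y+e_j)/\mathbb P(Y=y)=[AK_0^{\pi^y}(0)]_j.$$
Start from $\mathbb P(Y=0)=(1+\Delta)^{-\alpha d}$ and add the $\Delta d/2$ photons one at a time, amplifying each estimate by taking medians. This gives $\log\mathbb P(Y=\mathbf 1)$ within $\delta\Delta d/2$. For small $\delta$, the argument for Task 2 applies.

**Task 1.** Let $\Xi_u(x)$ be the sum of $x$ over the left side of gadget $u$, minus its sum over the right side. By (2), conditionally on the allocation, $\Xi_u(X)$ has mean $(2K-N+O(r))/(1+\Delta)$ and variance $O(n)$. Suppose the label of $u$ is $q\ne\bot$. By Chebyshev's inequality, with probability $1-O(1/n)$ we have $|\Xi_u(X)|\ge1$, and $\Xi_u(X)$ has the sign of $q-1/2$.

Couple $\hat X$ with $X$ so that $\mathbb E\|\hat X-X\|_1\le\delta d$. The expected number of gadgets with $|\Xi_u(\hat X)-\Xi_u(X)|\ge1$ is at most $2\delta n|V|$.

Now cut $H$ according to the signs of $\Xi_u(\hat X)$. Changing one sign affects at most three edges. By (20), the expected number of uncut edges exceeds $\mathrm{OPT}$ by at most
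$$\big(3g/20+O(1/n)+6\delta n+o(1)\big)|V|.$$
Choose $n$ large and then $\delta$ small, so that this is at most $g|V|/4$. The excess is nonnegative, so it is at most $g|V|$ with probability at least $3/4$. $\square$

### B.4 Proof of Theorem 2(a)

Take one gadget with $r=0$, so that $N=n\Delta$ and $d=2n$, and let $y=\mathbf 1$. By (17) and a union bound, some matching satisfies $Z(K)\le(N+1)^3e^{n\Phi(K/N)}$ for all $K$.

Apply (15) to the factorization (16) at $q_0$, with $\mu=\nu$ and an extra factor $e^t$ for every edge assigned to the left. For $t\ge0$, we obtain
$$\sum_KZ(K)e^{tK}\ge e^{n\Phi_*+tNq_0}.\tag{21}$$
Fix $0<\zeta<q_0-1/2$. The case $t=0$ shows that $\mathbb P(|K/N-1/2|\le\zeta)\le e^{-\Omega(n)}$.

For fixed $t>0$, the terms with $K/N\le1/2+\zeta$ are negligible in (21). The remaining allocations therefore have weight at least $\frac12e^{n\Phi_*-tN}$. Since $t$ is arbitrary and $Z\le(N+1)^4e^{n\Phi_*}$, we get $\mathbb P(K/N>1/2+\zeta)\ge e^{-o(n)}$. Using $1-q_0$ and $-t$ gives the same bound for $K/N<1/2-\zeta$.

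Given the allocation, $\Xi(X)$ is a signed sum of independent Gamma variables with bounded shapes. By a Chernoff bound, there is $c_2>0$ such that, outside an event of probability $e^{-\Omega(n)}$, we have $|\Xi(X)|>c_2n$ and $\Xi(X)$ has the sign of $K-N/2$.

Thus $\phi=\mathbf 1_{K>N/2}$ has variance at least $e^{-o(n)}$, while $\mathbb E\,\mathrm{Var}(\phi\mid X)\le e^{-\Omega(n)}$. This gives $t_{\rm rel}\ge e^{\Omega(n)}$.

For (3) and (4), let $f$ be a fixed smooth function of $\Xi/n$, equal to $0$ below $-c_2$ and to $1$ above $c_2$. Its variance is at least $e^{-o(n)}$. Its gradient is bounded and vanishes outside an event of probability $e^{-\Omega(n)}$. By (2), the coordinates of $X$ have bounded fourth moments. Cauchy–Schwarz therefore bounds both energies by $e^{-\Omega(n)}$. $\square$

### B.5 Proofs of Proposition 1 and Corollary 2

*Proof of Proposition 1.* The hypothesis forces $C\varepsilon_\Delta<1$. By taking $C$ large, we may therefore assume that $\Delta$ exceeds any given absolute constant. Put
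$$\epsilon=1-\alpha,\qquad m=m_0=\Delta/2-\epsilon,\qquad\psi(x)=(1+x/m)^\Delta e^{-x}.$$
Then $T_\Delta(\alpha)$ is a positive multiple of
$$\mathcal T=\int_0^\infty x^{-\epsilon}\,\frac{m-x}{m+x}\,\psi(x)\,\mathrm dx.$$
We have $\psi'=(m+2\epsilon-x)\psi/(m+x)$. Integration by parts, with antiderivative $\psi-1$, gives
$$\mathcal T=\epsilon\int_0^\infty x^{-1-\epsilon}\Big[\frac{m-x}{m+x}\psi(x)-1\Big]\mathrm dx.$$
Subtract $\epsilon/m$ times the first expression for $\mathcal T$ to obtain
$$\Big(1-\frac\epsilon m\Big)\mathcal T=\epsilon\int_0^\infty x^{-1-\epsilon}(\chi(x)-1)\,\mathrm dx,\qquad\chi(x)=\Big(1-\frac xm\Big)^2\Big(1+\frac xm\Big)^{\Delta-1}e^{-x}\ge0.$$

For large $\Delta$, $(\log\chi)'>0$ on $[0,1]$, so $\chi\ge1$ there. Also $\epsilon\int_1^\infty x^{-1-\epsilon}\mathrm dx=1$. On the interval $[m+\sqrt\Delta,m+2\sqrt\Delta]$, we have $x\le\Delta$ and $(1-x/m)^2\ge4/\Delta$. On the same interval, a second-order expansion of the logarithm gives $(1+x/m)^{\Delta-1}e^{-x}\ge c_3e^{h_*\Delta}$, with $c_3>0$ absolute. Hence
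$$\Big(1-\frac\epsilon m\Big)\mathcal T\ge-1+4c_3\,\frac{\epsilon\,\Delta^{-\epsilon}}{\varepsilon_\Delta}.$$
If $\epsilon\le1/\log\Delta$, then $\Delta^{-\epsilon}\ge1/e$, and the right side is positive for $\epsilon\ge C\varepsilon_\Delta$ with $C$ large. Otherwise $\epsilon\Delta^{-\epsilon}\ge1/(\Delta\log\Delta)$, and it is positive for large $\Delta$. Since $m>\epsilon$, we conclude that $\mathcal T>0$. $\square$

*Proof of Corollary 2.* Let $\ell(x)=h_*x-\frac32\log x$, so that $\ell(\Delta)=-\log\varepsilon_\Delta$. Theorem 1 applies when $\ell(\Delta)\le L+\log c$. By Proposition 1, Theorem 2 applies when $\ell(\Delta)\ge L+\log C$.

For large $L$, we have $\ell(\Delta_\star)=L+O(1)$. Moreover, $\ell$ is bounded on $[1,16]$, and $\ell'\ge0.09$ on $[16,\infty)$. This proves the claim for large $L$. For bounded $L$, increasing $C'$ makes the first range empty and makes $\ell(\Delta)\ge L+\log C$ throughout the second. $\square$
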